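# Tight Bounds for Approximating Lorenz-Optimal Solutions in Markov Decision Processes with Many Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many policies are needed to represent, within a factor $1+\varepsilon$, all Lorenz-optimal tradeoffs of a Multiobjective Markov Decision Process with $n$ objectives and values in $[1,K]$. The scheme of Perny, Weng, Goldsmith and Hanna has size and running-time bounds exponential in $n$. We determine the worst-case number of policies up to a constant factor in the exponent, for all $n,K\ge2$ and all small $\varepsilon$, both for deterministic and for randomized policies. This number is at most $\exp O\big(\sqrt{\ln K\,\ln(nK)/\varepsilon}\big)$. It is $n^{\Theta(1/\sqrt\varepsilon)}$ when $K=n\ge1/\varepsilon$, and polylogarithmic in $n$ when $K$ and $\varepsilon$ are fixed. For randomized policies, an algorithm based on linear programming attains the bound. It is a polynomial-time approximation scheme for any number of objectives whose individual optima are polynomially related.

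## 1 INTRODUCTION

A plan executed under uncertainty often affects many people, each with a reward function of their own. Multiobjective Markov Decision Processes (MOMDPs) model this situation by giving every policy a vector of $n$ expected rewards. When these rewards should be both high and evenly shared, vectors can be compared by Lorenz dominance [18], which looks at the total received by the $k$ worst-off agents, for every $k$. This order remains in use in multiobjective optimization [9] and in reinforcement learning with many objectives [14].

There may be infinitely many Lorenz-optimal tradeoffs, so one looks for a small sample, called an $\varepsilon$-covering, that dominates all of them up to a factor $1+\varepsilon$. Perny, Weng, Goldsmith and Hanna [17] obtain one by placing the logarithmic grid of Papadimitriou and Yannakakis [16] in the space of Lorenz vectors; see [6] for the Pareto set of a MOMDP. For values in $[1,K]$, they bound the grid by $\lceil\log_{1+\varepsilon}K\rceil^{n}$ cells, and one dimension can be saved by optimizing along it. This gives a fully polynomial scheme when $n$ is fixed. Work on small or partially exact approximations of the Pareto set [8, 2, 1] also fixes $n$. In fair optimization, however, $n$ is the size of a population.

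Some bounds are available for large $n$. Rounding the sorted components of a vector gives a covering of size $n^{O(\ln K/\varepsilon)}$. For the minimization of costs, Chakrabarty and Swamy [5] and Gupta, Moondra and Singh [11] show that $n^{O(1/\varepsilon)}$ solutions suffice to approximate all ordered norms and all symmetric monotone norms, respectively; [11] also gives a lower bound of $n^{\Omega(1/\log\log n)}$. For the maximization of rewards, Kim et al. [13] construct small sets of policies for the one-parameter family of $p$-means. To our knowledge, the size needed to cover the whole Lorenz set has not been determined.

We determine it here, up to a constant factor in the exponent (Theorem 1), and give a matching algorithm for randomized policies (Theorem 2). This improves the result of [17] in three ways.

- The number of objectives need not be fixed: $(nK)^{O(1/\sqrt\varepsilon)}$ policies always suffice.
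- For randomized policies, $(17/\varepsilon)^{n-1}$ policies suffice whatever the range of values. For fixed $n$, the factor $(\log K)^{n-1}$ thus disappears.
- The bounds are tight. In particular, there is no fully polynomial scheme when $n$ is part of the input, even for $K=2$.

The upper bound uses the fact that a Lorenz vector is a convex sequence. The exponent $1/\sqrt\varepsilon$ is familiar from Bronshtein's entropy bound for bounded Lipschitz convex functions under additive error [4]. Encoding a function by nested adaptive subdivisions is also a classical idea [3, 7]. We need a version for relative error that is sharp in $n$, $K$ and $\varepsilon$ together, and we prove it directly.

Section 2 fixes notation. Section 3 states the size bound and builds a sparse grid in the Lorenz space. Section 4 turns this grid into algorithms, and Section 5 gives the instances that prove the lower bounds.

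## 2 BACKGROUND

### 2.1 MULTIOBJECTIVE MDP

A MOMDP consists of finite sets $S$ and $A$ of states and actions, transition probabilities $p(s,a,s')$, rewards $r(s,a)\in\mathbb R_+^n$ with $n\ge2$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$. Policies are stationary. The *value vector* of a policy is its expected discounted total reward from $\mu$. As recalled in [17], the value vectors of randomized policies form the polytope $Z$ of vectors $z=\sum_{s,a}r(s,a)\varphi_{sa}$ such that

$$\sum_a\varphi_{sa}-\gamma\sum_{s',a}p(s',a,s)\varphi_{s'a}=\mu_s\quad(s\in S),\qquad\varphi\ge0. \tag{1}$$

A policy is recovered by normalizing $\varphi_{s\cdot}$ in each visited state. We assume that no objective vanishes on all of $Z$. Such an objective only adds a leading zero to every Lorenz vector, and can be deleted.

### 2.2 LORENZ DOMINANCE

Inequalities between vectors are componentwise.

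**Definition 1** *For $x\in\mathbb R_+^n$, let $L_k(x)$ be the sum of the $k$ smallest components of $x$. The* Lorenz vector *of $x$ is $L(x)=(L_1(x),\dots,L_n(x))$. A vector $x\in X$ is* L-optimal *in $X$ if no $y\in X$ has $L(y)\ge L(x)$ and $L(y)\ne L(x)$.*

**Definition 2** *A vector $y$* covers *$x$ if $(1+\varepsilon)L(y)\ge L(x)$. An* $\varepsilon$-covering *of $X$ is a subset of $X$ that contains a vector covering each L-optimal element of $X$.*

All our sets $X$ are compact. Hence every $x\in X$ has an L-optimal $y$ with $L(y)\ge L(x)$, and an $\varepsilon$-covering covers all of $X$. It therefore contains a $(1+\varepsilon)$-approximate maximizer of every positively homogeneous welfare function that is nondecreasing in $L$, such as a generalized Gini function or a $p$-mean with $p\le1$.

Each $L_k$ is concave, nondecreasing and positively homogeneous. For a reference vector $\eta\in\mathbb R^n$, consider the problem

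$$(\mathcal P_\eta)\qquad\max\ \sum_{k=1}^nL_k(z)\quad\text{subject to}\quad L(z)\ge\eta,\ \ z\in X.$$

Its optimal solutions are L-optimal. For $X=Z$ it is a linear program of polynomial size, by (1) and the identity $L_k(z)=\max_\xi\{k\xi-\sum_i\max(0,\xi-z_i)\}$ [15, 17]. For deterministic policies it is a mixed-integer program [17].

## 3 APPROXIMATION OF LORENZ SETS

### 3.1 THE SIZE OF $\varepsilon$-COVERINGS

Throughout, $K\ge2$ and $0<\varepsilon\le1$. The constants in $O$, $\Omega$ and $\Theta$ are absolute. Put

$$\lambda=\ln K,\qquad D=\lambda/\sqrt\varepsilon,\qquad T=\lambda/\varepsilon.$$

Then $\ln2\le\lambda\le D\le T<e^T$. We distinguish three ranges for the number of objectives, and define

$$\Phi(n,K,\varepsilon)=\begin{cases}
n\ln(eD/n)&\text{if }n\le D&\text{(range I)},\\[2pt]
\sqrt{D^2+T\ln(n/D)}&\text{if }D<n\le e^T&\text{(range II)},\\[2pt]
T\ln\big(e\ln n/T\big)&\text{if }n>e^T&\text{(range III)}.
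\end{cases}$$

The inequalities $1+\ln s\le s$ and $1+\ln s\le2\sqrt s$ show that, in all three ranges,

$$\Phi(n,K,\varepsilon)\le2\sqrt{\ln K\,\ln(nK)/\varepsilon}. \tag{2}$$

Consider all MOMDPs with $n$ objectives whose value vectors lie in $[1,K]^n$. Let $C_{\rm det}(n,K,\varepsilon)$ be the worst-case size of a smallest $\varepsilon$-covering of the value vectors of deterministic policies. Define $C_{\rm rand}(n,K,\varepsilon)$ in the same way for randomized policies.

**Theorem 1** *For all $n\ge2$, $K\ge2$ and $0<\varepsilon\le10^{-6}$,*

$$\ln C_{\rm det}(n,K,\varepsilon)=\Theta\big(\Phi(n,K,\varepsilon)\big),\qquad
\ln C_{\rm rand}(n,K,\varepsilon)=\Theta\big(\Phi(n,\min\{K,2^n\},\varepsilon)\big).$$

*The upper bounds hold for all $\varepsilon\le1$.*

The upper bounds are completed in Section 4 and the lower bounds in Section 5. Table 1 lists some special cases.

| Parameters | Bound of [17] | Theorem 1 |
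|---|---|---|
| $K,\varepsilon$ fixed, $n\to\infty$ | $O(\ln K/\varepsilon)^n$ | $(\ln n)^{\Theta(\ln K/\varepsilon)}$ |
| $K=2$, $\ 1/\varepsilon\le n\le2^{1/\varepsilon}$ | $O(1/\varepsilon)^n$ | $\exp\Theta\big(\sqrt{\ln n/\varepsilon}\big)$ |
| $K=n\ge1/\varepsilon$ | $O(\ln n/\varepsilon)^n$ | $n^{\Theta(1/\sqrt\varepsilon)}$ |
| $K\ge2^n$, randomized policies | $O(\ln K/\varepsilon)^n$ | $(1/\varepsilon)^{\Theta(n)}$ |

Table 1: Worst-case sizes of $\varepsilon$-coverings

### 3.2 SUBDIVIDING A LORENZ VECTOR

Let $N=2^B$ satisfy $n\le N<2n$. Given $x\in[1,K]^n$, sort it and append $N-n$ components equal to $K$. This leaves the first $n$ Lorenz components unchanged. So assume $1\le x_1\le\dots\le x_N\le K$, and write $L_k=L_k(x)$. The sequence $L_k$ is convex. The sequence $L_k/k$ is nondecreasing and lies in $[1,K]$.

A *segment* is one of the $B$ *root* intervals $[2^j,2^{j+1}]$, $0\le j<B$, or an interval of length at least 1 obtained from a root by repeated halving. Two segments are nested or have disjoint interiors. Every segment $[l,u]$ has $u\le2l$. Distinct segments of length at least 2 have distinct integer midpoints, none of which is a power of 2.

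**Definition 3** *Let $I=[l,u]$ be a segment of length at least 2, and let $\tau(I)=L_l/(u-l)$. We call $I$* $\delta$-bent *if $x_u-x_l>\delta\tau(I)$, and* $\theta$-steep *if $x_l\ge\theta\tau(I)$. Segments of length 1 are neither bent nor steep.*

The parent of a $\delta$-bent segment is $\delta$-bent. If $[l,u]$ is not $\delta$-bent, the linear interpolation $\bar L$ between $L_l$ and $L_u$ satisfies

$$L_k\le\bar L_k\le(1+\delta)L_k\qquad\text{for all integers }k\in[l,u]. \tag{3}$$

This is trivial for length 1. Otherwise, $0\le\bar L_k-L_k\le(u-l)(x_u-x_l)\le\delta L_l$.

The main step is to count bent segments. Write $\log_K^+=\max(0,\log_K)$.

**Proposition 1** *For $0<\delta\le1$, let $D_\delta=\lambda/\sqrt\delta$ and $\Lambda_\delta=1+\log_K^+(N/D_\delta)$. The number of $\delta$-bent segments is at most*

$$t(\delta)=\min\big\{N,\ \ 20\lambda/\delta,\ \ 20D_\delta\sqrt{\Lambda_\delta}\big\}.$$

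*Proof:* The bound $N$ follows by counting midpoints. For the other two, we count steep and non-steep segments separately.

(a) *At most $2\lambda(1+\theta/\delta)$ segments are $\delta$-bent and not $\theta$-steep.* To such a segment $I=[l,u]$, assign the open interval of values

$$J(I)=\big(x_l+\delta\tau(I)/2,\ x_l+\delta\tau(I)\big)\subseteq(x_l,x_u)\subseteq[1,K].$$

These intervals are pairwise disjoint. For segments with disjoint interiors, this holds because $x$ is sorted. If $I'=[l',u']\subsetneq I$, then $x_{l'}\ge x_l$ and $\tau(I')\ge2\tau(I)$, so $J(I')$ lies to the right of $J(I)$.

Since $x_l<\theta\tau(I)$, the length of $J(I)$ on the logarithmic scale is at least

$$\frac{\delta\tau(I)/2}{x_l+\delta\tau(I)}\ge\frac{\delta}{2(\theta+\delta)}.$$

On that scale $[1,K]$ has length $\lambda$, which proves (a).

(b) *On each half of a $\theta$-steep segment, $L$ grows by a factor at least $1+\theta/(2+\theta)$.* Let $c$ be the midpoint of $[l,u]$. Then $L_c-L_l\ge(c-l)x_l\ge\theta L_l/2$, which settles the left half. By convexity $L_u-L_c\ge L_c-L_l$, so $L_u/L_c\ge2-L_l/L_c\ge1+\theta/(2+\theta)$.

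(c) *Let $F$ be nondecreasing. If $F$ increases by at least $\alpha>0$ on both halves of each of $s$ distinct segments contained in $[l_0,N]$, then $s\le(F(N)-F(l_0))/\alpha$.* List the midpoints as $c_1<\dots<c_s$. Of two distinct segments, the shorter one (either one, in case of a tie) does not have the midpoint of the other in its interior. Hence each $[c_i,c_{i+1}]$ contains a half of one of the segments. So does $[l_0,c_1]$. Summing the increments of $F$ over these $s$ intervals proves (c).

Now take $\theta=4$. On a half of a 4-steep segment, $L_k$ grows by a factor at least $5/3$, while $k$ grows by a factor at most $3/2$. Thus $F(k)=\ln(L_k/k)$ increases by at least $\ln(10/9)>1/10$. By (c), there are at most $10\lambda$ such segments. Adding (a) gives $10\lambda+2\lambda(1+4/\delta)\le20\lambda/\delta$.

Finally take $\theta=\sqrt{\delta\Lambda_\delta}$. If $\theta>1$, then $20\lambda/\delta\le20\lambda\theta/\delta=20D_\delta\sqrt{\Lambda_\delta}$, and we are done. Suppose $\theta\le1$. Bent segments with $l<D_\delta$ have midpoints below $2D_\delta$, so there are at most $2D_\delta$ of them. To the steep segments with $l\ge D_\delta$, apply (c) with $F=\ln L$ and $l_0=\lceil D_\delta\rceil$. By (b) we may take $\alpha=\theta/4$, and the total increase of $F$ is at most $\ln(NK/D_\delta)\le\lambda\Lambda_\delta$. Together with (a), the number of bent segments is at most

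$$2D_\delta+4\lambda\Lambda_\delta/\theta+2\lambda(1+\theta/\delta)\le10D_\delta\sqrt{\Lambda_\delta}.\qquad\square$$

### 3.3 A SPARSE GRID IN THE LORENZ SPACE

By (3), a Lorenz vector is approximately determined by its values at the powers of 2 and at the midpoints of bent segments. Listing these values independently would lose a logarithmic factor in the exponent. We avoid the loss by recording how bent each segment is. If it is only slightly bent, its endpoints leave few possibilities for its midpoint.

**Proposition 2** *There is a set $G\subset\mathbb Q^n$ of $e^{O(\Phi(n,K,\varepsilon))}$ vectors such that every $x\in[1,K]^n$ satisfies*

$$\eta\le L(x)\le(1+\varepsilon/3)\,\eta\quad\text{for some }\eta\in G.$$

*It can be listed in time $e^{O(\Phi(n,K,\varepsilon))}\,\mathrm{poly}(n,\ln K,1/\varepsilon)$.*

*Proof:* Choose $\rho=2^{-q}\in(\varepsilon/16,\varepsilon/8]$, so that $(1+\rho)^2\le1+\varepsilon/3$. Let $P=\lfloor\log_{1+\rho}K\rfloor=O(T)$. For $0\le i\le q$, fix an integer $t_i$ with $t(2^{-i})\le t_i\le3t(2^{-i})$, and put $\sigma=\sum_it_i$.

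*Step 1: the code of a vector.* Sort and extend $x$ as above. Let $H_i$ be its set of $2^{-i}$-bent segments. Then $H_0\subseteq\dots\subseteq H_q$ and $|H_i|\le t_i$. The *knots* are $1,2,4,\dots,N$ and the midpoints of the segments in $H_q$. For each knot $k$, put

$$\psi_k=\lfloor\log_{1+\rho}(L_k/k)\rfloor\in\{0,\dots,P\},\qquad\ell_k=k(1+\rho)^{\psi_k}.$$

Thus $\ell_k\le L_k<(1+\rho)\ell_k$, and $\psi_k$ is nondecreasing in $k$. The *code* of $x$ is $(H_0,\dots,H_q,\psi)$.

Extend $\ell$ to all indices by linear interpolation. Two consecutive knots bound a segment that is not $\rho$-bent. So (3) gives $\ell_k/(1+\rho)\le L_k\le(1+\rho)\ell_k$ for all $k$. The vector $\eta=(\ell_1,\dots,\ell_n)/(1+\rho)$ depends only on the code, and satisfies the required inequalities.

*Step 2: listing the codes.* We make four successive choices.

1. *The set $H_q$.* Traverse the $B$ roots in preorder. At a member of $H_q$, write 1 and visit its two halves. At any other segment, write 0. Since $H_q$ is closed under taking parents, the resulting word of length $B+2|H_q|$ determines it. After padding with zeros, we have a word of length $B+2t_q$ with at most $t_q$ ones. There are at most $(e(B+2t_q)/t_q)^{t_q}$ such words.

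2. *The sets $H_{q-1},\dots,H_0$.* Each $H_i$ is a subset of $H_{i+1}$ of size at most $t_i$. There are at most $2^\sigma$ choices in total.

3. *The values of $\psi$ at the powers of 2 and at the midpoints of $H_0$.* These form two nondecreasing sequences, so there are at most $\binom{P+B+1}{B+1}\binom{P+t_0}{t_0}$ choices.

4. *The remaining values of $\psi$.* Process $H_q\setminus H_0$ by decreasing length. Let $[l,u]\in H_i\setminus H_{i-1}$ have midpoint $c$. The number $g=(\ell_l+\ell_u)/2$ is already known. By (3) with $\delta=2^{1-i}$,
$$\frac{g}{(1+2^{1-i})(1+\rho)}<\ell_c<(1+\rho)g.$$
Since $1+2^{1-i}\le(1+\rho)^{2^{q-i+1}}$, this leaves at most $2+2^{q-i+1}\le4^{q-i+1}$ values for $\psi_c$. The segment belongs to exactly $q-i+1$ of the sets $H_j$. Hence this stage offers at most $4^{\sum_j|H_j|}\le4^\sigma$ choices.

Let $G$ consist of the vectors $\eta$ produced by all these choices, whether or not they come from some $x$. Each is computed in time polynomial in $n$, $P$ and $q$.

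To bound $|G|$, let $f(u,v)=u\ln(1+v/u)$. This function is homogeneous of degree one, increasing in both arguments and subadditive in $u$. It satisfies $f(u,v)\le\min\{v,\sqrt{uv}\}$ and $\ln\binom{u+v}{u}\le f(u,v)+f(v,u)$. Since $t_q$ and $P$ are $O(T)$, we obtain

$$\ln|G|=O\big(\sigma+f(t_0,T)+f(B,T)+f(T,B)\big). \tag{4}$$

*Step 3: each term of (4) is $O(\Phi)$.*

*The term $\sigma$.* Let $d_i=\lambda2^{i/2}$. It lies between $D2^{-(q-i)/2}$ and $4D2^{-(q-i)/2}$. Since $N<2n$ and $K\ge2$,

$$t_i=O\Big(\min\Big\{n,\ \lambda2^i,\ d_i\sqrt{1+\log_K^+(n/d_i)}\Big\}\Big).$$

- In range I, there are $O(\ln(eD/n))$ indices with $d_i\ge n$, and each contributes $O(n)$. The other indices have $t_i=O(\sqrt{nd_i})$, and this geometric series sums to $O(n)$.
- In range II, $\Phi=D\sqrt{1+\log_K(n/D)}$. Hence $t_i=O(\Phi\,2^{-(q-i)/2}\sqrt{1+q-i})$, which sums to $O(\Phi)$.
- In range III, $\sigma=O(\lambda2^q)=O(T)$, and $T\le\Phi$.

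*The term $f(t_0,T)$.* Let $s=\min\{n,\lambda\}$. Then $t_0=O(s)$ and $T/s\le(D/s)^2$. Therefore $f(s,T)\le2f(s,D)\le2f(n,D)$. In range I, $f(n,D)\le n\ln(eD/n)=\Phi$. In the other ranges, $f(n,D)\le D\le\Phi$.

*The terms involving $B$.* We have $B=O(\ln n)$. In range III, $f(B,T)\le T\le\Phi$ and $f(T,B)=O(f(T,\ln n))=O(\Phi)$. In the other two ranges we use $f(T,B)\le B$. We also use $\ln(1+T)=O(\ln(eD))$, which holds because $T\le2D^2$.

In range I,

$$B+f(B,T)=O(\ln n\,\ln(eD))=O\big(\ln^2n+\ln n\,\ln(eD/n)\big)=O(\Phi).$$

In range II, put $b=\ln(n/D)\le2T$. Then $B=O(\ln(eD)+b)$, and subadditivity gives

$$B+f(B,T)=O\big(\ln^2(eD)+b+\sqrt{bT}\big)=O\big(D+\sqrt{bT}\big)=O(\Phi).\qquad\square$$

## 4 CONSTRUCTIONS OF $\varepsilon$-COVERINGS

### 4.1 GENERAL PROCEDURE

Let $X\subseteq[1,K]^n$ be compact. Solve $\mathcal P_\eta$ for each $\eta\in G$, and keep one optimal solution whenever the problem is feasible. Given $x\in X$, take $\eta$ as in Proposition 2. Then $x$ is feasible for $\mathcal P_\eta$, and the solution $z$ that we kept satisfies $(1+\varepsilon)L(z)\ge(1+\varepsilon)\eta\ge L(x)$. We have proved:

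**Proposition 3** *Every compact set $X\subseteq[1,K]^n$ has an $\varepsilon$-covering made of $e^{O(\Phi(n,K,\varepsilon))}$ L-optimal vectors. It is found with $e^{O(\Phi(n,K,\varepsilon))}$ calls to $\mathcal P_\eta$.*

This is the upper bound on $C_{\rm det}$ in Theorem 1.

### 4.2 RANDOMIZED POLICIES

The convexity of $Z$ allows two improvements. The dependence on $K$ can be capped, and values need not be bounded away from zero. Both come from mixing a vector with a small amount of a well-balanced one. Define

$$U_i=\max_{z\in Z}z_i,\qquad\nu=\max_{z\in Z}\min_iz_i,\qquad\kappa=\frac{\max_iU_i}{\nu}.$$

These numbers are computed by linear programming. Averaging $n$ vectors that attain the $U_i$ shows that $\nu\ge\min_iU_i/n>0$. Hence

$$\kappa\le n\,\frac{\max_iU_i}{\min_iU_i}. \tag{5}$$

For the first improvement we mix with an approximately proportionally fair vector [12], found by steps of Frank–Wolfe type [10].

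**Proposition 4** *The set $Z$ has an $\varepsilon$-covering made of at most $(17/\varepsilon)^{n-1}$ L-optimal vectors. For rational data, it is computed in time $(17/\varepsilon)^{n-1}$ times a polynomial in the input size.*

*Proof:* We first find a positive $y\in Z$ with $\sum_iz_i/y_i\le2n$ for all $z\in Z$. Start with the average used for (5), which has $y_i\ge U_i/n$. Maximize $\sum_iz_i/y_i$ at a vertex of (1). If the optimum exceeds $2n$, replace $y$ by $(ny+z)/(n+1)$ and repeat. Each replacement multiplies $\prod_iy_i$ by

$$\Big(\frac n{n+1}\Big)^n\prod_i\Big(1+\frac{z_i}{ny_i}\Big)\ge\frac3e>1.$$

This product never exceeds $\prod_iU_i$, so there are $O(n\ln n)$ steps. Vertices of (1) have polynomial encoding length, and hence so does every iterate.

Now consider each $j\in\mathbb N^{n-1}$ with $\sum_ij_i\le5(n-1)/\varepsilon$. There are at most $(e(1+5/\varepsilon))^{n-1}\le(17/\varepsilon)^{n-1}$ of them. Maximize $z_n$ over $Z$ subject to $(1+\varepsilon)z_i\ge\varepsilon j_iy_i$ for $i<n$. If there is a solution $z$, keep an optimal solution of $\mathcal P_{L(z)}$.

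Given $x\in Z$, take $j_i=\lceil x_i/(\varepsilon y_i)\rceil$. Then $\sum_ij_i\le2n/\varepsilon+n-1\le5(n-1)/\varepsilon$. The vector $(x+\varepsilon y)/(1+\varepsilon)\in Z$ is feasible for this $j$. So the maximizer satisfies $(1+\varepsilon)z\ge x$, and the vector kept covers $x$. $\square$

For the second improvement we mix with a max-min vector.

**Theorem 2** *Consider a MOMDP with nonnegative rewards. Let $K\ge\max\{2,\kappa\}$, $0<\varepsilon\le1$ and $\Phi^*=\Phi(n,\min\{K,2^n\},\varepsilon)$. Then $Z$ has an $\varepsilon$-covering made of $e^{O(\Phi^*)}$ L-optimal vectors. For rational data, these vectors and their policies are computed in time $e^{O(\Phi^*)}$ times a polynomial in the input size and $1/\varepsilon$. The degree of the polynomial does not depend on $n$.*

*Proof:* Suppose first that $K>2^n$. If $\sqrt\varepsilon\le\ln2$, then $\Phi^*=n\ln(e\ln2/\sqrt\varepsilon)$. Otherwise $\Phi^*\ge n\ln2$. In both cases $\Phi^*=\Omega(n\ln(17/\varepsilon))$, and Proposition 4 applies.

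Suppose now that $K\le2^n$. For each $\eta\in G$, solve $\mathcal P_\zeta$, where

$$\zeta_k=\frac{2\nu\big((1+\varepsilon/3)\eta_k-k\big)}{1+\varepsilon}.$$

Let $x\in Z$. The vector with components $1+x_i/(2\nu)$ lies in $[1,1+\kappa/2]^n\subseteq[1,K]^n$. So some $\eta\in G$ satisfies

$$\eta_k\le k+\frac{L_k(x)}{2\nu}\le(1+\varepsilon/3)\eta_k\qquad\text{for all }k.$$

The right inequality says that $L(x)\le(1+\varepsilon)\zeta$. It remains to check that $\mathcal P_\zeta$ is feasible. Let $z^*$ attain $\nu$, and put

$$\hat x=\frac{(1+\varepsilon/3)x+(2\varepsilon/3)z^*}{1+\varepsilon}\in Z.$$

The left inequality and the concavity of $L_k$ give

$$(1+\varepsilon)\zeta_k\le(1+\varepsilon/3)L_k(x)+(2\varepsilon/3)k\nu\le(1+\varepsilon)L_k(\hat x).$$

Hence $\mathcal P_\zeta$ is feasible, and its solution covers $x$. $\square$

If $Z\subseteq[1,K]^n$, then $\kappa\le K$. So Theorem 2 contains the upper bound on $C_{\rm rand}$ in Theorem 1. Combining it with (2) and (5) gives:

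**Corollary 1** *If $\max_iU_i/\min_iU_i\le R$, an $\varepsilon$-covering of $Z$ is computed in time $(nR)^{O(1/\sqrt\varepsilon)}$ times a polynomial in the input size.*

For instance, if each agent's rewards are normalized by that agent's own optimum, then $R=1$. We then have a polynomial-time approximation scheme for any number of agents.

## 5 WORST-CASE INSTANCES

The lower bounds of Theorem 1 use instances of one simple form. There are $m$ absorbing states $0,\dots,m-1$, the initial distribution is uniform, and $\gamma=1/2$. The first objectives are divided into consecutive groups, one for each state. Each action in state $j$ prescribes a vector of values for group $j$. Its reward is $m/2$ times this vector on group $j$, and zero on the other groups. The value of a policy on group $j$ is thus the mean of the prescribed vectors under its action distribution in state $j$. Any remaining objectives receive reward $K/2$ everywhere, and so have value $K$.

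The prescribed values will always be nondecreasing along the list of objectives. Lorenz components are then prefix sums, for every policy.

We call such an instance *separated* if no policy, even a randomized one, covers two distinct deterministic policies. A separated instance with $Q$ actions per state needs coverings of size at least $Q^m$, for both classes of policies.

### 5.1 TRANSFERS BETWEEN NEIGHBORING AGENTS

In the first construction, an action takes from a middle class and gives equally to the classes just below and just above it. One Lorenz component rises and another falls.

**Proposition 5** *Let $m\ge1$, $0<h\le1$, $0\le\beta\le1$ and $s_j=\lceil(1+\beta)^j\rceil$. Suppose that $(1+h)^m\le K$ and $n\ge3\sum_{j<m}s_j-1$. Then there is a separated instance with values in $[1,K]^n$, with $m$ states and*

$$Q=\Big\lceil\frac{h(h+\beta)}{288\,\varepsilon}\Big\rceil$$

*actions per state.*

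*Proof:* The case $Q=1$ is trivial, so assume $Q\ge2$. Let $v_j=(1+h)^j$. Group $j$ consists of three classes of $s_j$ objectives. The actions are $Q$ equally spaced numbers $t\in[0,1]$, including 0 and 1. Action $t$ gives the three classes the values

$$v_j\Big(1+\frac{ht}4\Big),\qquad v_j\Big(1+\frac{h(3-2t)}4\Big),\qquad v_j\Big(1+\frac{h(3+t)}4\Big).$$

These values are sorted, lie in $[v_j,v_{j+1}]$, and have a sum independent of $t$. The third class of the last group is not needed, and we omit it. Randomizing replaces $t$ by its mean.

At the ends of the first and second classes of group $j$, the Lorenz components are respectively a constant plus $s_jv_jht/4$ and a constant minus $s_jv_jht/4$. With $\omega=(1+\beta)(1+h)$, both components are at most

$$3\sum_{i\le j}s_iv_{i+1}\le12\sum_{i\le j}\omega^i\le12s_jv_j\frac{\omega}{\omega-1}\le\frac{36s_jv_j}{h+\beta}.$$

Suppose that a policy with mean action $t'$ in state $j$ covers a policy with action $t$ there. Comparing these two components gives

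$$|t-t'|\le\frac{144\,\varepsilon}{h(h+\beta)}<\frac1{2(Q-1)}.$$

So $t'$ determines $t$ in every state. $\square$

**Example 1** *Take $\beta=0$, $n=3m-1$ and $\varepsilon=h^2/576$, so that $Q=2$ and every covering has at least $2^m$ elements. With $h=1/(2m)$, all values lie in $[1,2]$, and both the input size and $1/\varepsilon$ are polynomial in $m$. Hence no fully polynomial scheme can list a covering when $n$ is unbounded. With $h=1$, the tolerance is constant and the input size is still polynomial in $m$. Hence the dependence on $R$ in Corollary 1 cannot be removed.*

### 5.2 MOVING A THRESHOLD

For very large populations, we let an action choose the rank at which the values step up.

**Proposition 6** *Let $\varepsilon<1/10$, and let $m,Q$ be positive integers with $m\le T/20$ and $4mQ\le\ln n$. Then there is a separated instance with values in $[1,K]^n$, with $m$ states and $Q$ actions per state.*

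*Proof:* Form consecutive layers $u=0,\dots,2mQ-1$, where layer $u$ has $5^u$ objectives. This uses fewer than $5^{2mQ}\le n$ objectives. Divide the layers into windows $i=0,\dots,2m-1$ of $Q$ layers each. Let $h=10\varepsilon$ and $v_i=(1+h)^i$, so that $v_{2m}\le K$. A layer in window $i$ is either *low*, with value $v_i$, or *high*, with value $v_{i+1}$.

Group $j$ consists of windows $2j$ and $2j+1$. Under action $t\in\{1,\dots,Q\}$, the $w$-th layer of window $2j$ is high exactly when $t\le w$. The $w$-th layer of window $2j+1$ is high exactly when $t\ge Q+1-w$.

Let $y$ cover $x$, and write $x^u,y^u$ for their values on a layer $u$ of window $i$. On every earlier layer they differ by at most $hv_i$. At the end of layer $u$, the covering inequality therefore gives

$$5^u(x^u-y^u)-\frac{5^u}4hv_i\le\varepsilon\cdot\frac54\,5^uv_{i+1}.$$

Thus $x^u-y^u\le hv_i\big(\tfrac14+\tfrac{1+h}8\big)<hv_i/2$. So a layer that is high under a deterministic policy $x$ is high with probability greater than $1/2$ under $y$.

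Let $x$ take action $t$ in state $j$, and let $t'$ be the random action of $y$ there. The $t$-th layer of window $2j$ gives $\Pr(t'\le t)>1/2$. The $(Q+1-t)$-th layer of window $2j+1$ gives $\Pr(t'\ge t)>1/2$. At most one $t$ satisfies both conditions. $\square$

### 5.3 THE LOWER BOUNDS

*Proof of the lower bounds in Theorem 1:* Since $\varepsilon\le10^{-6}$, we have $T\ge D\ge693$. Suppose first that $K\le2^n$. In each range we give a separated instance with $m\ln Q=\Omega(\Phi)$.

*Range I.* Apply Proposition 5 with $m=\lceil n/100\rceil$, $h=\min\{1,\lambda/m\}$ and $\beta=0$. Its hypotheses hold, since $hm\le\lambda$ and $3m-1\le n$. We check that $Q\ge eD/n$.

- If $h=1$, then $Q\ge1/(288\varepsilon)\ge e/\sqrt\varepsilon\ge eD/n$, because $\lambda\le n$.
- If $h<1$ and $m=1$, then $Q\ge D^2/288\ge eD/2\ge eD/n$.
- If $h<1$ and $m\ge2$, then $m\le n/50$, so $Q\ge(50D/n)^2/288\ge eD/n$.

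Hence $m\ln Q\ge\Phi/100$.

*Range II.* Put

$$b=\frac{\ln(n/D)}{625},\quad M=\sqrt{D^2+Tb},\quad m=\Big\lfloor\frac M{24}\Big\rfloor,\quad h=\frac\lambda m,\quad\beta=\frac bm.$$

Since $M\ge693$, we have $m\ge M/25\ge\Phi/625$. It follows that $h\le25\sqrt\varepsilon\le1$ and $\beta\le25\sqrt{b/T}\le1$. Also $(1+h)^m\le K$. Finally, $M=D\sqrt{1+b/\lambda}\le De^b$, so

$$3\sum_{j<m}s_j\le6me^b\le De^{2b}\le n.$$

Proposition 5 applies. Since $h(h+\beta)/\varepsilon=M^2/m^2\ge576$, it gives $Q\ge2$.

*Range III.* Apply Proposition 6 with $m=\lfloor T/20\rfloor\ge T/21$ and $Q=\lfloor\ln n/(4m)\rfloor$. Then $Q\ge\lfloor5\ln n/T\rfloor\ge e\ln n/T$, so $m\ln Q\ge\Phi/21$.

This proves both lower bounds for $K\le2^n$. For $K>2^n$, the instances built for $2^n$ remain admissible. They give $\Omega(\Phi(n,2^n,\varepsilon))$ for both classes of policies, which settles $C_{\rm rand}$.

For $C_{\rm det}$, put $W=(\log_2K)/n>1$. Both $(n,K,\varepsilon)$ and $(n,2^n,\varepsilon)$ lie in range I, so

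$$\Phi(n,K,\varepsilon)=\Phi(n,2^n,\varepsilon)+n\ln W.$$

The first term is at least $n$. It is therefore enough to prove a lower bound of $\Omega(n\ln W)$ when $W\ge16$.

Take $m=\lfloor n/2\rfloor$ and $Q=\lfloor W/2\rfloor\ge\sqrt W$. Group $j$ has two objectives, and action $t\in\{1,\dots,Q\}$ gives them the values $4^{2jQ+t}$ and $4^{2jQ+2Q+1-t}$. The first $2m$ components of a deterministic value vector $x$ are strictly increasing powers of 4, at most $4^{nQ}\le K$. Hence $x_k\le L_k(x)\le\frac43x_k$ for $k\le2m$.

If a deterministic $y$ covers $x$, then $x_k\le\frac83y_k$. Both are powers of 4, so $x_k\le y_k$. Applied to the two objectives of each group, this forces $y=x$. A covering thus contains all $Q^m$ vectors, and $m\ln Q\ge(n/6)\ln W$. $\square$

Our last example shows that, for fixed $n$, the exponent $n-1$ in Proposition 4 is exact.

**Example 2** *Let $\Delta=\{d\in[-1,1]^n:\sum_kd_k=0\}$. For $d\in\Delta$, put $x_k(d)=4k+d_k-d_{k-1}$, with $d_0=0$. These vectors are positive and sorted. They form the set $Z$ of a one-state MOMDP with one action for each vertex of $\Delta$. We have $L_k(x(d))=2k(k+1)+d_k\le5n^2$. If $x(d')$ covers $x(d)$, then $d_k-d'_k\le5n^2\varepsilon$ for all $k$. These differences sum to zero, so $\|d-d'\|_\infty\le5n^3\varepsilon$. Since $\Delta$ has dimension $n-1$, comparing volumes shows that every covering has at least $c_n\varepsilon^{-(n-1)}$ elements, for some $c_n>0$.*

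## 6 CONCLUSION

We have determined, up to a constant factor in the exponent, the worst-case size of an $\varepsilon$-covering of the Lorenz set of a MOMDP. The grid that attains this bound does not depend on the instance. It therefore applies to any maximization problem with values in $[1,K]^n$ for which $\mathcal P_\eta$ can be solved. For randomized policies, the running time is polynomial in the input size and the worst-case output size. For deterministic policies, each call is still a mixed-integer program, as in [17], and we make no claim of polynomial running time.

We have not optimized the constants, including the threshold $10^{-6}$ in the lower bounds, and we have not tested the procedures numerically. Finding the best constant in the exponent remains open.

## References

[1] C. Bazgan, A. Herzel, S. Ruzika, C. Thielen and D. Vanderpooten. Approximating multiobjective optimization problems: How exact can you be? *Mathematical Methods of Operations Research*, 100:5–25, 2024.

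[2] C. Bazgan, F. Jamain and D. Vanderpooten. Approximate Pareto sets of minimal size for multi-objective optimization problems. *Operations Research Letters*, 43, 2015.

[3] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

[4] E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

[5] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019. arXiv:1811.05022.

[6] K. Chatterjee, R. Majumdar and T. A. Henzinger. Markov decision processes with multiple objectives. In *STACS*, 2006.

[7] A. Cohen, W. Dahmen, I. Daubechies and R. DeVore. Tree approximation and optimal encoding. *Applied and Computational Harmonic Analysis*, 11, 2001.

[8] I. Diakonikolas and M. Yannakakis. Small approximate Pareto sets for bi-objective shortest paths and other problems. *SIAM Journal on Computing*, 39, 2009. arXiv:0805.2646.

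[9] G. Eichfelder, Ö. Karsu and F. Ulus. A multiobjective optimization perspective on equitability. arXiv:2612.07115, 2026.

[10] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

[11] S. Gupta, J. Moondra and M. Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

[12] F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 8, 1997.

[13] C. W. Kim, J. Moondra, S. Verma, M. Pollack, L. Kong, M. Tambe and S. Gupta. Navigating the social welfare frontier: Portfolios for multi-objective reinforcement learning. In *ICML*, 2025. arXiv:2502.09724.

[14] D. Michailidis, W. Röpke, D. M. Roijers, S. Ghebreab and F. P. Santos. Scalable multi-objective reinforcement learning with fairness guarantees using Lorenz dominance. *Journal of Artificial Intelligence Research*.

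[15] W. Ogryczak and T. Śliwiński. On solving linear programs with the ordered weighted averaging objective. *European Journal of Operational Research*, 148, 2003.

[16] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[17] P. Perny, P. Weng, J. Goldsmith and J. P. Hanna. Approximation of Lorenz-optimal solutions in multiobjective Markov decision processes. In *UAI*, 2013. arXiv:1309.6856.

[18] A. F. Shorrocks. Ranking income distributions. *Economica*, 50, 1983.
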